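\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\supp}{supp}
\newcommand{\mcl}{\mathcal}
\newcommand{\Lmax}{\mcl L_{\alpha}^{\max}}
\allowdisplaybreaks

\begin{document}

\title{Conditional Maximal $\alpha$-Leakage\\ without Shattering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional maximal $\alpha$-leakage measures how much released data helps an
adversary with side information to guess a function of the original data. For
finite alphabets, Liao, Sankar, Kosut and Calmon showed that it equals the
largest Arimoto capacity over the values of the side information when
$1<\alpha\le\infty$, and conditional mutual information when $\alpha=1$. We
give a short, self-contained proof of this theorem. The upper bound is a known
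application of Jensen's inequality. For the lower bound, we replace the
shattering construction and its approximation argument by one coin toss, which
produces any desired input distribution exactly. The same masking step proves,
without the capacity formula, that side information cannot increase the leakage
when it is independent of the released data given the original data.
\end{abstract}

\section{Introduction}

The designer of a privacy mechanism rarely knows what an adversary wants to
learn, or what the adversary knows already. Maximal leakage \cite{Issa} and its
tunable extension, maximal $\alpha$-leakage \cite{Tunable}, address the first
difficulty by taking the worst case over all random functions $U$ of the
original data $X$. To address the second, Liao \textit{et al.} \cite{Robust}
defined conditional maximal $\alpha$-leakage, in which the adversary sees side
information $Z$ along with the released data $Y$. Their central result
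\cite[Thm.~2]{Robust} identifies this quantity, for $\alpha>1$, with the
Arimoto capacity of the channel from $X$ to $Y$ at the worst value of $Z$. They
deduce that conditioning on $Z$ cannot increase the leakage when $Z-X-Y$ is a
Markov chain \cite[Thm.~3]{Robust}. Gilani \textit{et al.} later extended both
results to a two-parameter family of measures \cite{Unifying}.

The upper bound in \cite{Robust} passes from Arimoto to Sibson mutual
information (MI) and then applies data processing. Gilani \textit{et al.}
\cite[Sec.~V-A]{Alphabet} showed, in the unconditional setting, that Jensen's
inequality suffices for this half, and we use their argument. Most of the work
is in the lower bound, for which \cite{Tunable,Robust,Alphabet} adapt the
\emph{shattering} method of Issa \textit{et al.} \cite{Issa}. In \cite{Robust},
each letter $x$ at the worst value $z$ is split into $k_x$ equally likely
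symbols, and the event $Z\ne z$ is spread over a further set of symbols. One
evaluates the leakage of this variable, lets the further set grow, and obtains
the Sibson MI of an input distribution proportional to
$P(x,z)^{\alpha}k_x^{1-\alpha}$. A second limiting argument is then needed, in
which the integers $k_x$ are tuned so that these distributions approach an
arbitrary one.

In this work, we show that no letter has to be split. We toss a coin whose bias
depends on $(X,Z)$, and let $U$ be $X$ on heads and uniform noise on tails. The
bias is a real number, so every input distribution is obtained exactly, and the
noise is controlled by the triangle inequality. This removes the sets indexed
by $x$, the computation with their sizes, and the second limit. It also treats
$\alpha=\infty$ together with finite $\alpha>1$. Masking by noise further gives
a direct proof of the robustness theorem, in which no capacity appears. We prove
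both theorems from the definitions, for finite alphabets and all
$\alpha\in[1,\infty]$.

The construction combines two existing ideas. Spreading an unwanted event over
many symbols is how \cite{Robust} discards $Z\ne z$, and how Kurri \textit{et
al.} \cite{Kurri} isolate a single letter of $X$. Changing a distribution by
random acceptance is von Neumann's rejection sampling \cite{vN}. Our
observation is that the first device, applied to a randomized event, does the
whole job. Finally, reweighting a prior through the adversary's objective is
familiar from the theory of gain functions \cite{Alvim}; see
\cite{PML,Zarrabian} for the relation between that theory and the guessing of
random functions.

\section{Preliminaries}

All random variables have finite alphabets. As in \cite[Def.~6]{Tunable}, there
is no bound on the size of the alphabet of the target $U$; countable alphabets
are discussed at the end of the Appendix. We drop the subscripts of
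distributions when the arguments identify them. We write $\|\cdot\|$ for the
$\ell_\alpha$ norm, and at $\alpha=\infty$ we read $\frac1\alpha$ as $0$ and
$\frac{\alpha}{\alpha-1}$ as $1$.

\begin{definition}
For random variables $U$ and $S$, let
\begin{equation}\label{eq:V}
V(U|S)\triangleq\sum_s\|P_{U,S}(\cdot,s)\|,\qquad V(U)\triangleq\|P_U\|.
\end{equation}
\end{definition}
Thus $\frac{\alpha}{1-\alpha}\log V(U|S)$ is the Arimoto conditional entropy
\cite{Arimoto}. We also need the Sibson MI \cite{Sibson} of the channel selected
by a value of the side information.

\begin{definition}
Given $P_{XYZ}$ and $z\in\supp(Z)$, let $\mcl X_z=\{x:P(x,z)>0\}$, and let
$\tilde X$ have a distribution $Q$ on $\mcl X_z$. For $1<\alpha<\infty$, the
event-conditional Sibson MI $I_\alpha^{\mathrm S}(\tilde X;Y|Z=z)$ is
\begin{equation}\label{eq:Sibson}
\frac{\alpha}{\alpha-1}\log\sum_y
\Big(\sum_{x\in\mcl X_z}Q(x)P(y|x,z)^\alpha\Big)^{\frac1\alpha}.
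\end{equation}
For $\alpha=\infty$ it is the limit, $\log\sum_y\max_{x:Q(x)>0}P(y|x,z)$.
\end{definition}
The supremum of this quantity over $Q$ is the Arimoto capacity of the channel
$P_{Y|X,Z=z}$ with input alphabet $\mcl X_z$.

\section{Leakage Measures with Side Information}

We recall the two measures of \cite{Robust}. The first concerns an adversary
with one fixed target.

\begin{definition}[Conditional $\alpha$-Leakage]
For $1<\alpha<\infty$, the leakage $\mcl L_\alpha(U\to Y|Z)$ is
\begin{equation}\label{eq:leak}
\frac{\alpha}{\alpha-1}\log
\frac{\max\limits_{P_{\hat U|Y,Z}}
\mathbb E\big[P_{\hat U|Y,Z}(U|Y,Z)^{\frac{\alpha-1}{\alpha}}\big]}
{\max\limits_{P_{\hat U|Z}}
\mathbb E\big[P_{\hat U|Z}(U|Z)^{\frac{\alpha-1}{\alpha}}\big]},
\end{equation}
where the estimator $\hat U$ has the same alphabet as $U$. At $\alpha=1$ and
$\alpha=\infty$, it is the limit of \eqref{eq:leak}.
\end{definition}

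The second takes the worst case over targets.

\begin{definition}[Conditional Maximal $\alpha$-Leakage]
For $1\le\alpha\le\infty$,
\begin{equation}\label{eq:maxleak}
\Lmax(X\to Y|Z)\triangleq\sup_{U-(X,Z)-Y}\mcl L_\alpha(U\to Y|Z).
\end{equation}
The maximal $\alpha$-leakage $\Lmax(X\to Y)$ is the case of constant $Z$.
\end{definition}
Note that the Markov chain in \eqref{eq:maxleak} holds whenever $U$ is generated
from $(X,Z)$ using independent randomness.

\section{Main Results}

In this section, we first evaluate the leakage about a fixed target and
describe the effect of masking the target. We then turn to the capacity formula
and to robustness. The three theorems are due to Liao \textit{et al.}
\cite{Robust} and are numbered as there. The first says that conditional
$\alpha$-leakage is a difference of Arimoto conditional entropies; we include
the standard proof for completeness.

\begin{theorem}\label{thm:fixed}
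For $1<\alpha\le\infty$,
\begin{equation}\label{eq:ratio}
\mcl L_\alpha(U\to Y|Z)=\frac{\alpha}{\alpha-1}\log\frac{V(U|Y,Z)}{V(U|Z)},
\end{equation}
and $\mcl L_1(U\to Y|Z)=I(U;Y|Z)$.
\end{theorem}
\begin{proof}
Let $1<\alpha<\infty$. For a nonzero vector $v\ge0$ and a distribution $q$,
H\"older's inequality gives $\sum_u v(u)q(u)^{1-1/\alpha}\le\|v\|$, with
equality for $q\propto v^\alpha$. Applying this to each $P_{U,Y,Z}(\cdot,y,z)$
and each $P_{U,Z}(\cdot,z)$ turns \eqref{eq:leak} into \eqref{eq:ratio}. The
case $\alpha=\infty$ follows by continuity of the norm in $\alpha$. At
$\alpha=1$, the function $\alpha\mapsto V(U|S)$ has value $1$ and derivative
$-H(U|S)$, so \eqref{eq:ratio} tends to $H(U|Z)-H(U|Y,Z)$.
\end{proof}

We use only one construction. To \emph{mask a random variable $T$ outside an
event $E$} is to form
\begin{equation}\label{eq:mask}
T_n=\begin{cases}T,&\text{if $E$ occurs},\\ N,&\text{otherwise},\end{cases}
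\end{equation}
where $N$ is independent of everything else and uniform on $n$ symbols outside
the alphabet of $T$. For large $n$ the noise is nearly impossible to guess, so
the adversary is rewarded essentially only on $E$.

\begin{lemma}\label{lem:mask}
Let $1<\alpha\le\infty$ and $\delta_n=n^{\frac1\alpha-1}$, so that
$\delta_n\to0$. For every observation $S$,
\begin{equation}\label{eq:masklemma}
0\le V(T_n|S)-\sum_s\big\|\Pr(T=\cdot\,,S=s,E)\big\|\le\delta_n.
\end{equation}
\end{lemma}
\begin{proof}
The vector $P_{T_n,S}(\cdot,s)$ is $\Pr(T=\cdot\,,S=s,E)$ with $n$ equal entries
appended, and the appended block has norm $\delta_n\Pr(S=s,E^c)$. Appending it
cannot decrease the norm, and by the triangle inequality increases it by at
most this amount. Sum over $s$.
\end{proof}

Masking $X$ outside a suitable event gives the lower bound in the main theorem.

\begin{theorem}\label{thm:main}
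Let $P_{XYZ}$ be a distribution on finite alphabets. For $1<\alpha\le\infty$,
\begin{multline}\label{eq:main}
\Lmax(X\to Y|Z)\\
=\sup_{z\in\supp(Z)}\ \sup_{Q\ll P_{X|Z=z}}I_\alpha^{\mathrm S}(\tilde X;Y|Z=z),
\end{multline}
where $\tilde X\sim Q$. For $\alpha=1$, $\Lmax(X\to Y|Z)=I(X;Y|Z)$.
\end{theorem}

The Appendix contains the proof. In \cite{Robust}, the next theorem is deduced
from Thm.~\ref{thm:main}. Masking proves it directly, because an adversary who
does not see $Z$ can pick a target that is worth guessing only when $Z=z$.

\begin{theorem}\label{thm:robust}
Let $P_{XYZ}$ be a distribution on finite alphabets with $Z-X-Y$. For
$1\le\alpha\le\infty$,
\begin{equation}
\Lmax(X\to Y|Z)\le\Lmax(X\to Y).
\end{equation}
\end{theorem}
\begin{proof}
Let $U-(X,Z)-Y$. Then $P(y|u,x,z)=P(y|x)$, so $(U,Z)-X-Y$. For $\alpha=1$, this
gives $I(U;Y|Z)\le I(U,Z;Y)\le\mcl L_1^{\max}(X\to Y)$.

For $\alpha>1$, let $M$ be the supremum of $V(U'|Y)/V(U')$ over all $U'-X-Y$;
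it is at most $|\mcl Y|$. Fix $z$ and mask $U$ outside $\{Z=z\}$. The result
$U_n$ is a function of $(U,Z,N)$, so $U_n-X-Y$. By Lemma~\ref{lem:mask}, with
$S=Y$ and with $S$ constant,
\begin{align*}
\sum_y\|P_{U,Y,Z}(\cdot,y,z)\|&\le V(U_n|Y)\le M\,V(U_n)\\
&\le M\big(\|P_{U,Z}(\cdot,z)\|+\delta_n\big).
\end{align*}
Letting $n\to\infty$ and then summing over $z$ gives $V(U|Y,Z)\le M\,V(U|Z)$.
The claim follows from \eqref{eq:ratio}.
\end{proof}

The only approximation in the proof of Thm.~\ref{thm:main} is $n\to\infty$. The
following example, which uses two bounds from the Appendix, shows that one such
limit cannot be avoided.

\begin{example}
Let $X$ and $Z$ be independent uniform bits, let $Y=XZ$, and fix
$1<\alpha\le\infty$. The channel is noiseless for $Z=1$ and constant for $Z=0$.
By Thm.~\ref{thm:main} the leakage is $\log2$, so the ratio in \eqref{eq:ratio}
has supremum $C=2^{1-1/\alpha}$. If $U-(X,Z)-Y$ and $U$ takes $m$ values, then
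$\|P_{U,Z}(\cdot,0)\|\ge\delta_m/2$, and \eqref{eq:upper} at $z=1$ gives
\begin{align*}
V(U|Y,Z)&\le C\|P_{U,Z}(\cdot,1)\|+\|P_{U,Z}(\cdot,0)\|\\
&\le C\,V(U|Z)-(C-1)\delta_m/2.
\end{align*}
Since $V(U|Z)\le1$, the ratio falls short of $C$ by at least $(C-1)\delta_m/2$.
For $m\ge3$, masking with $n=m-2$ falls short by at most $4C\delta_{m-2}$, by
\eqref{eq:lower} with $c=\frac14$. In this example, therefore, the supremum is
not attained, and masking approaches it at the optimal order in $m$.
\end{example}

\section{Concluding Remarks}

We have derived the formula for conditional maximal $\alpha$-leakage from the
inequalities of H\"older and Jensen and one masking step. For $\alpha>1$,
masking lets the adversary restrict attention to any event generated from
$(X,Z)$, however small its positive probability. This one fact explains why the
formula takes the worst value of $Z$ instead of an average, why it depends on
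$P_{XZ}$ only through its support, and why side information with $Z-X-Y$ cannot
increase the leakage.

\section*{Appendix: Proof of Theorem \ref{thm:main}}

For $\alpha=1$, every $U$ with $U-(X,Z)-Y$ satisfies
$I(U;Y|Z)\le I(U,X;Y|Z)=I(X;Y|Z)$, with equality for $U=X$.

Let $1<\alpha\le\infty$. For $z\in\supp(Z)$ and a nonnegative vector $a$ indexed
by $\mcl X_z$, define
\begin{equation*}
F_z(a)=\sum_y\big\|a(\cdot)P(y|\cdot,z)\big\|,\qquad
C=\sup_{z,\ \|a\|=1}F_z(a).
\end{equation*}
The right side of \eqref{eq:main} equals $\frac{\alpha}{\alpha-1}\log C$. For
finite $\alpha$, this is the substitution $Q=a^\alpha$ in \eqref{eq:Sibson}. For
$\alpha=\infty$, the optimal choices are $a\equiv1$ and any $Q$ with support
$\mcl X_z$, and they give the same value. By \eqref{eq:ratio}, it remains to
show that
\begin{equation}\label{eq:goal}
\sup_{U-(X,Z)-Y}\frac{V(U|Y,Z)}{V(U|Z)}=C.
\end{equation}

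\emph{Upper bound} (following \cite{Alphabet}). Fix $U$ and $z$. For
$P(u,z)>0$, the Markov chain gives
\begin{equation}\label{eq:average}
P(u,y,z)=P(u,z)\sum_{x\in\mcl X_z}P(x|u,z)P(y|x,z).
\end{equation}
For finite $\alpha$, put $a(x)^\alpha=\sum_uP(u,z)^\alpha P(x|u,z)$. Jensen's
inequality applied to the average in \eqref{eq:average} yields
\begin{equation*}
\sum_uP(u,y,z)^\alpha\le\sum_{x\in\mcl X_z}a(x)^\alpha P(y|x,z)^\alpha.
\end{equation*}
For $\alpha=\infty$, put $a\equiv\max_uP(u,z)$ and bound the average by
$\max_{x\in\mcl X_z}P(y|x,z)$. In both cases $\|a\|=\|P_{U,Z}(\cdot,z)\|$ and
$\|P_{U,Y,Z}(\cdot,y,z)\|\le\|a(\cdot)P(y|\cdot,z)\|$ for every $y$. Since $F_z$
is homogeneous of degree one,
\begin{equation}\label{eq:upper}
\sum_y\|P_{U,Y,Z}(\cdot,y,z)\|\le F_z(a)\le C\,\|P_{U,Z}(\cdot,z)\|.
\end{equation}
Summing over $z$ gives $V(U|Y,Z)\le C\,V(U|Z)$.

\emph{Lower bound.} Fix $z$ and $a\ge0$ with $\|a\|=1$, and let
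$c=\min_{x\in\mcl X_z}P(x,z)>0$. When $Z=z$ and $X=x$, toss a fresh coin that
shows heads with probability $c\,a(x)/P(x,z)\le1$. Let $E$ be the event that
$Z=z$ and the coin shows heads, so that
\begin{equation*}
\Pr(X=x,Y=y,E)=c\,a(x)P(y|x,z).
\end{equation*}
Let $U$ be $X$ masked outside $E$. Then $U-(X,Z)-Y$, and Lemma~\ref{lem:mask},
with $S=(Y,Z)$ and with $S=Z$, gives
\begin{equation}\label{eq:lower}
\frac{V(U|Y,Z)}{V(U|Z)}\ge\frac{c\,F_z(a)}{c+\delta_n}.
\end{equation}
The right side tends to $F_z(a)$ as $n\to\infty$. Since $z$ and $a$ were
arbitrary, \eqref{eq:goal} follows. \hfill$\square$

\medskip
\emph{Countable alphabets.} The same proofs apply when $U$ and $Z$ have countable
alphabets. The sums in \eqref{eq:V} converge, and pass to the limit
$\alpha\to\infty$ by dominated convergence, because $\|v\|\le\|v\|_1$. At
$\alpha=1$, where $H(U|Z)$ may now be infinite, the leakage about $U$ is taken
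to be $I(U;Y|Z)$, as in \cite{Robust}.

\end{document}
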